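\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Integral-type event-triggered bipartite consensus for lossless and high-gain linear agents: the sharp threshold $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chung, Trinh and Choi showed that an integral-type trigger with a small threshold $\beta$ gives bipartite consensus and a positive minimum inter-event time (MIET). We study how far both conclusions can be improved on connected, undirected, structurally balanced graphs. Let $\lambda_N$ be the largest Laplacian eigenvalue. For lossless agents, a class that contains single integrators, we prove consensus whenever $\beta\lambda_N^2<4/3$, and we show that $4/3$ is optimal. The small-gain argument stops at $1$. For every stabilizable agent model, $4/3$ is also the optimal constant in the high-gain limit, provided that the trigger measures errors through the feedback matrix. The key step is a sharp energy inequality that holds for all non-Zeno asynchronous sampling schedules. For lossless agents with a common threshold and a positive nonincreasing offset in the trigger, we also find the exact worst-case MIET over all graphs with a given $\lambda_N$. Its supremum over the admissible thresholds is $\pi/\sqrt{12}\approx0.907$ times the critical period of synchronous periodic sampling.
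\end{abstract}

\begin{IEEEkeywords}
bipartite consensus, integral-based event-triggered control, asynchronous sampling, minimum inter-event time, sharp constants.
\end{IEEEkeywords}

\section{Introduction}
In a consensus problem, the agents of a network try to agree using only information from their neighbors \cite{OM}. When some links are antagonistic, the network is a signed graph. The natural goal is then bipartite consensus, in which two camps approach opposite values \cite{A}. Since communication is costly, it is often scheduled by events: an agent broadcasts its state only when the estimate held by its neighbors has become too inaccurate. We refer to \cite{DFJ} for an early design, to \cite{NGC} for a survey, and to \cite{YCCH} for signed graphs.

Integral-type triggers compare accumulated errors instead of instantaneous ones. They were proposed by Mousavi, Ghodrat and Marquez \cite{MGM} and were used for consensus in \cite{SHAD,ZLW}. Zhang, Lunze and Wang \cite{ZLW} obtained asymptotic consensus of linear agents together with a positive minimum inter-event time (MIET). Chung, Trinh and Choi \cite{CTC} treated signed graphs and added a decaying offset $h$. In their scheme, agent $i$ broadcasts when
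\[
\int_{t^i_k}^t\big(\|e_i\|^2-\beta\|q_i\|^2-\beta h\big)\,ds
\]
becomes positive, where $e_i$ is its estimation error and $q_i$ is its estimated disagreement with its neighbors.

A larger threshold $\beta$ gives a longer MIET but endangers consensus. Two questions therefore decide how good this scheme can be: how large may $\beta$ be, and what MIET does a given $\beta$ guarantee? Consider single integrators, and let $\lambda_2$ and $\lambda_N$ be the smallest positive and the largest Laplacian eigenvalues. The condition in \cite[Lemma III.2]{CTC} then implies
\begin{equation}\label{E-old}
\beta\lambda_N^2<\frac{\lambda_2^2}{2(\lambda_2^2+4\lambda_N^2)}\le\frac1{10}.
\end{equation}
A small-gain argument gives the better range $\beta\lambda_N^2<1$. This is the familiar range for related triggers. It appears in the centralized rule of \cite{DFJ} and in the periodically checked rule of Meng and Chen \cite{MC}, and it remains in use in recent work \cite{CWH}. We know of no earlier result that allows a common threshold with $\beta\lambda_N^2>1$ on every graph. In fact, an argument that treats the error as an arbitrary signal obeying the accumulated triggering inequality cannot pass $1$ (Section IV).

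The true limit is $4/3$. It is easy to see where this number comes from. If $h=0$ and single integrators with unit gain start together, they broadcast with period $\sqrt{3\beta}$, and periodic sampling loses stability at the period $2/\lambda_N$. The difficulty is to show that no asynchronous pattern of broadcasts loses stability sooner. We do so by estimating the variance of a sampled signal on a sliding window whose length is exactly the critical period (Lemma \ref{L-window}). The estimate holds for any number and any position of the samples, and it is an equality on the critical orbit.

Two other ingredients are borrowed. The balance between the jumps and the energy of the sampling error is the passivity property used by Fujioka \cite{F}; see also \cite{CKF}. The constant $2/\pi$ of Wirtinger's inequality is well known in sampled-data control \cite{Mi,LF}. Those works assume an upper bound on the sampling intervals, whereas our energy inequality needs neither an upper nor a lower bound.

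\textit{Statement of contributions:} The graph is always connected, undirected and structurally balanced. The agents obey $\dot x_i=Ax_i+Bu_i$ with feedback matrix $K$. We call them lossless if $A$ is skew-symmetric and $BK$ is symmetric, positive definite and commutes with $A$.
\begin{enumerate}
\item We prove an energy inequality for arbitrary non-Zeno asynchronous sampling (Theorem \ref{T-energy}). For lossless agents it improves the small-gain estimate by the factor $4/3$. For any stabilizable pair $(A,B)$, with the Riccati feedback of \cite{CTC} multiplied by $g$ and with errors measured through the feedback matrix, the factor is $4/3-O(1/g)$. In both cases consensus follows when $\beta\lambda_N^2$ is below this factor (Theorem \ref{T-consensus}).
\item We show that $4/3$ cannot be increased (Theorem \ref{T-failure}). For lossless agents, consensus fails from some initial state as soon as $\beta\lambda_N^2\ge4/3$. For any stabilizable pair with $B\ne0$, it fails at high gain if $\beta\lambda_N^2>4/3$. These examples exist on every graph when $h=0$, and on complete graphs with equal weights, among others, for every $h$.
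\item For lossless agents the MIET is at least $\pi\sqrt\beta/(2\|BK\|)$. When $h$ is positive and nonincreasing, we construct trees on which this bound is approached (Theorem \ref{T-tree}). With a common threshold, the best MIET that can be guaranteed from $\lambda_N$ alone is therefore strictly below the critical period of periodic sampling (Corollary \ref{C-best}).
\end{enumerate}
The last statement is a limit on this trigger only. A different trigger with a tunable MIET is given in \cite{BN}, and an advantage of periodic sampling for a stochastic cost was found in \cite{MALA}.

Section II fixes the notation and the problem. Section III contains the results and their proofs. Section IV gives examples that can be computed by hand, and Section V concludes.

\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$, and $\otimes$ for the Kronecker product. Inequalities between symmetric matrices refer to quadratic forms. A matrix with $n$ columns acts on a stacked vector in $\R^{Nn}$ block by block, so $Ce$ means $(I_N\otimes C)e$. For a function $\varphi$ on an interval $W$ of length $2$ we put
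\[
\av{\varphi}=\frac12\int_W\varphi,\qquad \Var(\varphi)=\av{\|\varphi-\av{\varphi}\|^2}.
\]
We use Wirtinger's inequality in the following form (see \cite{LF}). If $\varphi$ is absolutely continuous, $\dot\varphi$ is square integrable and $\varphi(0)=0$, then
\begin{equation}\label{E-wirt}
\int_0^\tau\|\varphi\|^2\le\frac{4\tau^2}{\pi^2}\int_0^\tau\|\dot\varphi\|^2 .
\end{equation}

\subsection{Graphs}
We consider a connected graph on $N\ge2$ vertices with signed weights $w_{ij}=w_{ji}$ and $w_{ii}=0$. We assume that it is structurally balanced. Equivalently \cite{A}, there are $\sigma_i\in\{1,-1\}$ with $\sigma_i\sigma_jw_{ij}=|w_{ij}|$ for all $i,j$. Let $L$ be the ordinary Laplacian of the weights $|w_{ij}|$. It is conjugate to the signed Laplacian by $\diag(\sigma_1,\dots,\sigma_N)$, and its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

\subsection{Problem formulation}
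The agents satisfy $\dot x_i=Ax_i+Bu_i$ with $x_i\in\R^n$.
\begin{assum}
The matrix $B$ is nonzero and has full column rank. The matrix $P=P^T>0$ and the number $\kappa>0$ satisfy
\begin{equation}\label{E-riccati}
A^TP+PA-\lambda_2PBB^TP\le-\kappa I_n .
\end{equation}
We put $K_0=B^TP$ and $K=gK_0$, where $g\ge1$ is the \emph{gain}.
\end{assum}
Such a $P$ exists for every stabilizable pair. The rank condition is no restriction, since the closed loop below depends on $B$ only through $BB^T$. As $gP$ also satisfies \eqref{E-riccati}, each $K$ is one of the feedback matrices of \cite{CTC}.

A \emph{schedule} assigns to each agent sampling times $0=t^i_0<t^i_1<\cdots$, with finitely many in each bounded interval. An agent may stop sampling. On $[t^i_k,t^i_{k+1})$ the estimate of $x_i$ is $\hat x_i(t)=e^{(t-t^i_k)A}x_i(t^i_k)$. The protocol is
\[
u_i=-K\sum_{j=1}^N|w_{ij}|\big(\hat x_i-\sgn(w_{ij})\hat x_j\big).
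\]
Put $z_i=\sigma_ix_i$, $\hat z_i=\sigma_i\hat x_i$, $e_i=\hat z_i-z_i$ and $q_i=\sum_j|w_{ij}|(\hat z_i-\hat z_j)$. The mean $\bar z$ of the $z_i$ satisfies $\dot{\bar z}=A\bar z$. Let $\delta_i=z_i-\bar z$ and $\hat\delta_i=\delta_i+e_i$. Then $q=(L\otimes I_n)\hat\delta$, and between samples
\begin{equation}\label{E-loop}
\dot\delta_i=A\delta_i-BKq_i,\qquad \dot{\hat\delta}_i=A\hat\delta_i,\qquad \dot e_i=Ae_i+BKq_i .
\end{equation}
A sample of agent $i$ resets $e_i$ to zero. \emph{Bipartite consensus} means that $\delta(t)\to0$.

We allow the trigger to use a weighted norm.
\begin{defn}
A \emph{weight} is a matrix $C$ with $n$ columns, full row rank and $\ker C\subset\ker K_0$. With $C^+=C^T(CC^T)^{-1}$ and $H=CBK_0C^+$ we then have
\[
K_0=K_0C^+C,\qquad CBK_0=HC,
\]
and $H\neq0$ because $K_0BK_0\ne0$. The weight is \emph{matched} if $H$ is symmetric and positive definite. We are in the \emph{lossless case} if $C=I_n$ is matched, $A^T=-A$ and $AH=HA$.
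\end{defn}
The weight $C=K_0$ is always matched, with $H=B^TPB$. The weight $C=I_n$ is matched when $BK_0$ is symmetric and positive definite. The lossless case contains single integrators. It also contains every skew-symmetric $A$ with invertible $B$, if $P$ is a large multiple of $(BB^T)^{-1}$.

Two simplifications are available in the lossless case. First, multiplying all states by $e^{-tA}$ preserves norms and turns $A$ into $0$. Second, the same closed loop is produced by $B=H^{1/2}$ and $P=I_n$, so \eqref{E-riccati} does not restrict the graph.

Let $\beta_i>0$ and $\beta_{\max}=\max_i\beta_i$. Let $h\ge0$ be continuous and integrable on $[0,\infty)$. The triggering rule is
\begin{equation}\label{E-trigger}
t^i_{k+1}=\inf\{t>t^i_k: f_i^k(t)>0\},\qquad
f^k_i(t)=\int_{t^i_k}^t\big(\|Ce_i\|^2-\beta_i\|Cq_i\|^2-\beta_ih\big)\,ds .
\end{equation}
For $C=I_n$ and $h>0$ this is the rule of \cite{CTC}. As usual, the infima are computed with the estimates currently in force. All agents that attain the earliest one sample together, and the procedure is repeated. In particular, $f_i^k\le0$ between $t^i_k$ and $t^i_{k+1}$.

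Our aim is to find the thresholds for which \eqref{E-trigger} gives consensus from every initial state, and the MIET that they guarantee.

\section{Main results}
We first bound the inter-event times from below. This shows that \eqref{E-trigger} defines a schedule, even when $h=0$.

\begin{lem}\label{L-miet}
Let $C$ be a weight and $\Phi(s)=Ce^{sA}BK_0C^+$. Under \eqref{E-trigger} we have $t^i_{k+1}-t^i_k\ge\tau_i$, where $\tau_i>0$ solves
\[
\frac2\pi\|H\|\tau_i+\int_0^{\tau_i}\|\Phi(s)-H\|\,ds=\frac{\sqrt{\beta_i}}g .
\]
If $C=I_n$ and $A^T=-A$, one may take $\tau_i=\pi\sqrt{\beta_i}/(2\|BK\|)$.
\end{lem}
\begin{proof}
By \eqref{E-loop}, $Ce_i(t)=g\int_{t^i_k}^t\Phi(t-s)Cq_i(s)\,ds$. Write $\Phi=H+(\Phi-H)$. Apply \eqref{E-wirt} to the first part and Young's convolution inequality to the second. On $[t^i_k,t]$ with $t\le t^i_k+\tau_i$, the $L^2$ norm of $Ce_i$ is then at most $\sqrt{\beta_i}$ times that of $Cq_i$. Hence $f^k_i(t)\le0$. For the last claim, apply \eqref{E-wirt} to $e^{-tA}e_i$, whose derivative has norm at most $\|BK\|\|q_i\|$.
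\end{proof}

The next lemma is the core of the paper. It concerns one scalar signal on one window.

\begin{lem}\label{L-window}
Let $x:[0,2]\to\R$ be absolutely continuous with $\dot x\in L^2$, and let $0<t_1<\dots<t_k<2$ with $k\ge0$. Let $\hat x$ equal an arbitrary constant $a_0$ before the first of these times, and equal $a_j=x(t_j)$ from $t_j$ until the next one. Put $\alpha_j=t_j/2$, $\Delta_j=a_j-a_{j-1}$ and $r=\hat x+\dot x$. Then
\begin{equation}\label{E-window}
\Var(\hat x)\le\sum_{j=1}^k\alpha_j(1-\alpha_j)\Delta_j^2+\big(\av{\hat x}-x(0)\big)^2+\frac12\Var(r).
\end{equation}
\end{lem}
\begin{proof}
For $l\le j$, the indicator functions of $[t_l,2]$ and $[t_j,2]$ have covariance $\alpha_l(1-\alpha_j)$. Therefore
\[
\Var(\hat x)=\sum_{j=1}^k\alpha_j(1-\alpha_j)\Delta_j^2+X,\qquad X=2\sum_{j=1}^{k-1}S_jb_j,
\]
where $S_j=\sum_{l\le j}\alpha_l\Delta_l$ and $b_j=(1-\alpha_{j+1})\Delta_{j+1}$. Put $\mu=\av{\hat x}-x(0)$. We must show that $X\le\mu^2+\frac12\Var(r)$, and we may assume $k\ge2$.

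For $1\le j\le k-1$, let $\ell_j=\alpha_{j+1}-\alpha_j$ and $Y_j=\sum_{l=j}^{k-1}b_l$. Since $x(t_{j+1})-x(t_j)=\Delta_{j+1}$, the mean of $r$ on $[t_j,t_{j+1}]$ is $r_j=a_j+\Delta_{j+1}/(2\ell_j)$. Put $T_j=\frac12\int_0^{t_j}(r_j-r)$. As $\int_0^{t_j}(a_j-\hat x)=2S_j$, we have
\[
2T_j=2S_j+\frac{\alpha_j}{\ell_j}\Delta_{j+1}-a_j+x(0).
\]
We also have $\av{\hat x}=a_0+\sum_l(1-\alpha_l)\Delta_l=a_j-S_j+Y_j$. Eliminating $a_j$ gives
\begin{equation}\label{E-S}
S_j=\mu-Y_j-\gamma_jb_j+2T_j,\qquad \gamma_j=\frac{\alpha_j}{\ell_j(1-\alpha_{j+1})}>0 .
\end{equation}
Insert \eqref{E-S} into $X$ and use $2\sum_jb_jY_j=Y_1^2+\sum_jb_j^2\ge Y_1^2$. We obtain
\begin{align*}
X&\le(2\mu Y_1-Y_1^2)+\sum_j(4T_jb_j-2\gamma_jb_j^2)\\
&\le\mu^2+\sum_j\frac{2T_j^2}{\gamma_j}
\le\mu^2+\frac12\sum_j\frac{\ell_j}{\alpha_j\alpha_{j+1}}T_j^2,
\end{align*}
where the last step uses $\alpha_{j+1}(1-\alpha_{j+1})\le1/4$.

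Finally, consider the functions $\chi_j=(\alpha_j/\ell_j)\mathbf 1_{[t_j,t_{j+1})}-\mathbf 1_{[0,t_j)}$. Each has mean zero. They are mutually orthogonal, because $\chi_j$ is constant on the support of $\chi_l$ for $l<j$. Moreover $\av{\chi_j^2}=\alpha_j\alpha_{j+1}/\ell_j$ and $\av{r\chi_j}=T_j$. By Bessel's inequality, the last sum above is at most $\Var(r)$.
\end{proof}

We now couple the agents and slide the window. The perturbations $d$ and $\hat d$ below will account for the matrix $A$.

\begin{lem}\label{L-network}
Let $M$ be a symmetric matrix with $0\le M\le I_N$, and fix any schedule. Let $y,\hat y,d,\hat d\in L^2(0,\infty;\R^N)$, with $y$ locally absolutely continuous, satisfy
\[
\dot y=-M\hat y+d,\qquad \hat y_i(t)=y_i(t^i_k)+\int_{t^i_k}^t\hat d_i\quad\text{on }[t^i_k,t^i_{k+1}).
\]
Put $\varepsilon=\hat y-y$, $\Theta=\|d\|_2+\|\hat d\|_2$ and $\Omega=\|y(0)\|^2+\Theta(\|y\|_2+\|\hat y\|_2+\Theta)$. Then, with an absolute constant $c_0$,
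\[
\frac43\int_0^\infty\hat y^TM\hat y\le\|\varepsilon\|_2^2+c_0\Omega .
\]
\end{lem}
\begin{proof}
In this proof $c$ denotes absolute constants. Extend the signals to $[-2,0)$ by $d=\hat d=0$, $\hat y=y(0)$ and $y(t)=y(0)-tMy(0)$. On this interval $y$, $\hat y$ and $\varepsilon$ have norm at most $3\|y(0)\|$.

Fix a window $W=[t,t+2]$ with $t\ge-2$. Put
\[
a=\av{\hat y},\qquad \omega^2=\int_W(\|d\|^2+\|\hat d\|^2),\qquad \nu^2=\int_W(\|y\|^2+\|\hat y\|^2).
\]
We write $R$ for any quantity with $|R|\le c\,\omega(\nu+\omega)$. Let $J_t$ be the sum of $\alpha(1-\alpha)\Delta^2$ over all jumps of all components of $\hat y$ inside $W$, where $\Delta$ is the size of the jump and $t+2\alpha$ is its time.

Let $U(s)=\int_t^s\hat y$. Then $y(s)=y(t)-MU(s)+\int_t^sd$, and so $\|y(t)\|\le c(\nu+\omega)$. Since $M$ is symmetric and $U(t+2)=2a$, we have $\av{U^TM\dot U}=a^TMa$. It follows that $\av{y^T\hat y}=y(t)^Ta-a^TMa+R$, or equivalently
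\begin{equation}\label{E-mean}
\|a-y(t)\|^2=\|y(t)\|^2-2\av{y^T\hat y}-a^T(2M-I_N)a+R .
\end{equation}

Let $p(s)=\int_t^s\hat d$. The function $\hat y_i-p_i$ is constant between the samples of agent $i$, agrees with $y_i-p_i$ at those samples, and has the same jumps as $\hat y_i$. So Lemma \ref{L-window} applies to $x=y_i-p_i$. The corresponding functions $r$ form the vector $(I_N-M)\hat y+(d-\hat d-p)$. Both $p$ and $d-\hat d-p$ have norm at most $c\,\omega$ in $L^2(W)$. Summing \eqref{E-window} over $i$ therefore gives
\begin{equation}\label{E-var}
\Var(\hat y)-\tfrac12\Var\big((I_N-M)\hat y\big)\le J_t+\|a-y(t)\|^2+R .
\end{equation}
Because $0\le M\le I_N$, we have $I_N-\frac12(I_N-M)^2\ge2M-I_N$. Hence the left side of \eqref{E-var} is at least
\[
\av{\hat y^T(2M-I_N)\hat y}-a^T(2M-I_N)a .
\]
When we insert \eqref{E-mean}, the terms in $a$ cancel. Using $2y^T\hat y-\|\hat y\|^2=\|y\|^2-\|\varepsilon\|^2$, we arrive at
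\begin{equation}\label{E-onewindow}
2\av{\hat y^TM\hat y}+\av{\|y\|^2}\le\av{\|\varepsilon\|^2}+J_t+\|y(t)\|^2+R .
\end{equation}

Let $Q=\int_0^\infty\hat y^TM\hat y$, and let $J$ be the sum of the squares of all jumps of all components of $\hat y$. Between samples,
\[
\frac{d}{dt}\big(\|\varepsilon\|^2-\|y\|^2\big)=2\hat y^TM\hat y+2\varepsilon^T\hat d-2\hat y^Td .
\]
At a sample, $\|\varepsilon\|^2$ drops by the square of the jump. Moreover $\varepsilon(0)=0$, and $y(t)\to0$ because $y,\dot y\in L^2$. Integration gives
\begin{equation}\label{E-jumps}
J\le2Q+c\,\Omega .
\end{equation}

Now integrate \eqref{E-onewindow} over $t\ge-2$. Each squared jump receives the weight $2\int_0^1\alpha(1-\alpha)\,d\alpha=1/3$. The values on $[-2,0)$ contribute at most $c\,\Omega$, and by the Cauchy--Schwarz inequality so do the terms $R$. Thus
\[
2Q+\|y\|_2^2\le\|\varepsilon\|_2^2+\tfrac13J+\|y\|_2^2+c\,\Omega .
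\]
Together with \eqref{E-jumps}, this proves the lemma.
\end{proof}

We return to the system \eqref{E-loop}. From now on $c$ denotes constants that depend only on $A,B,P,C$ and the graph. They do not depend on $g$, the schedule or the initial state. Put $V=\delta^T(I_N\otimes P)\delta$, and write $[v]=v^T(L\otimes K_0^TK_0)v$ for $v\in\R^{Nn}$.

\begin{lem}\label{L-apriori}
For every weight $C$, every schedule and every $t\geq0$,
\begin{gather}
\dot V\le-\kappa\|\delta\|^2+g\big([e]-[\hat\delta]\big)\quad\text{between samples},\label{E-V}\\
\int_0^t\big(\|\delta\|^2+\|e\|^2\big)\le c\int_0^t\|Ce\|^2+c\|\delta(0)\|^2 .\label{E-apriori}
\end{gather}
\end{lem}
\begin{proof}
Since $\sum_i\delta_i=0$, we have $[\delta]\ge\lambda_2\|K_0\delta\|^2$. By \eqref{E-riccati} and \eqref{E-loop},
\[
\dot V\le-\kappa\|\delta\|^2+[\delta]-2g\,\delta^T(L\otimes K_0^TK_0)\hat\delta
=-\kappa\|\delta\|^2+[\delta]+g\big([e]-[\delta]-[\hat\delta]\big).
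\]
As $g\ge1$, this gives \eqref{E-V}, and hence the small-gain estimate
\begin{equation}\label{E-smallgain}
\int_0^t[\hat\delta]\le\int_0^t[e]+V(0).
\end{equation}
Using $[\delta]\le2[\hat\delta]+2[e]$ and $K_0=K_0C^+C$, we see that $\int_0^t(\|K_0\delta\|^2+\|K_0e\|^2)$ is bounded by the right side of \eqref{E-apriori}.

It remains to treat $\ker K_0$. Let $\Pi$ be the projection onto $\ker K_0$ along the range of $B$. It is orthogonal for the inner product defined by $P$, and $\|v-\Pi v\|\le c\|K_0v\|$. Let $v$ be $\delta_i$ or $e_i$. Between samples $\dot v-Av$ lies in the range of $B$, so \eqref{E-riccati} yields
\begin{align*}
\frac d{dt}(\Pi v)^TP\,\Pi v=2(\Pi v)^TPAv&\le-\kappa\|\Pi v\|^2+c\|\Pi v\|\|K_0v\|\\
&\le-\frac\kappa2\|\Pi v\|^2+c\|K_0v\|^2 .
\end{align*}
Samples do not increase $(\Pi v)^TP\,\Pi v$, and $e(0)=0$. Integrating and summing over $i$ gives \eqref{E-apriori}.
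\end{proof}

The following theorem improves \eqref{E-smallgain}. It does not involve any triggering rule.

\begin{thm}\label{T-energy}
Let $C$ be a matched weight. There are constants $c_1,c_2\ge0$, depending only on $A,B,P,C$ and the graph, such that for every $g\ge1$, every schedule, every initial state and every $t\ge0$,
\begin{equation}\label{E-energy}
\frac4{3\lambda_N}\int_0^t\hat\delta^T(L\otimes C^TC)\hat\delta\le\Big(1+\frac{c_1}g\Big)\int_0^t\|Ce\|^2+c_2\|\delta(0)\|^2 .
\end{equation}
In the lossless case one may take $c_1=0$.
\end{thm}
\begin{proof}
We first prove \eqref{E-energy} for $t=\infty$, assuming that $\delta,e\in L^2$. Let $\xi$ be a unit eigenvector of $H$ with eigenvalue $\eta>0$. Put $y_i=\xi^TC\delta_i$ and $\hat y_i=\xi^TC\hat\delta_i$. Since $\xi^TCBK=g\eta\,\xi^TC$, these signals satisfy the hypotheses of Lemma \ref{L-network} in the time $s=\rho t$, where $\rho=g\eta\lambda_N$. The data are
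\[
M=L/\lambda_N,\qquad d_i=\rho^{-1}\xi^TCA\delta_i,\qquad \hat d_i=\rho^{-1}\xi^TCA\hat\delta_i .
\]
Apply the lemma, return to the time $t$ and divide by $\rho$. This gives
\[
\frac4{3\lambda_N}\int_0^\infty\hat y^TL\hat y\le\|\hat y-y\|_2^2+c\|\delta(0)\|^2+\frac cg\big(\|\delta\|_2^2+\|e\|_2^2\big).
\]
Summing over an orthonormal eigenbasis of $H$ and using \eqref{E-apriori}, we obtain \eqref{E-energy} for $t=\infty$. In the lossless case we first multiply the states by $e^{-tA}$. Then $d=\hat d=0$, the last term is absent, and $c_1=0$.

Now let the schedule be arbitrary, and fix $g$ and $t<\infty$. Keep the samples taken before $t$, and from then on let all agents sample at the times $t+k\theta$, $k\ge0$. On each of the new intervals, $(\delta,e)$ solves a fixed linear differential equation and starts with $e=0$. Hence $\|e\|\le c_g\theta\|\delta\|$ on $[t,\infty)$ for small $\theta$, with $c_g$ independent of $\theta$. By \eqref{E-V} we then have $\dot V\le-\frac\kappa2\|\delta\|^2$ on $[t,\infty)$ for small $\theta$. So the modified solution is in $L^2$, and
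\[
\int_t^\infty\|e\|^2\le2c_g^2\theta^2V(t)/\kappa .
\]
Apply the first part to the modified solution, discard the integral over $[t,\infty)$ on the left side, and let $\theta\to0$.
\end{proof}

\begin{thm}\label{T-consensus}
Let $C$ be a matched weight, and let the sampling times be given by \eqref{E-trigger}. If
\begin{equation}\label{E-cond}
\Big(1+\frac{c_1}g\Big)\beta_{\max}\lambda_N^2<\frac43,
\end{equation}
then bipartite consensus is reached from every initial state. In particular, $\beta_{\max}\lambda_N^2<4/3$ suffices for all large $g$, and for all $g\geq 1$ in the lossless case.
\end{thm}
\begin{proof}
Summing the inequalities $f_i^k\le0$ over all agents and intervals gives
\begin{equation}\label{E-summed}
\int_0^t\|Ce\|^2\le\beta_{\max}\int_0^t\|Cq\|^2+N\beta_{\max}\int_0^\infty h .
\end{equation}
Since $L^2\le\lambda_NL$, we have $\|Cq\|^2\le\lambda_N\hat\delta^T(L\otimes C^TC)\hat\delta$. By \eqref{E-energy} and \eqref{E-cond}, the right side of \eqref{E-summed} is at most $\vartheta\int_0^t\|Ce\|^2$ plus a number independent of $t$, where $\vartheta<1$. Hence $Ce\in L^2$. By \eqref{E-apriori} we get $\delta,e\in L^2$, and by \eqref{E-loop} also $\dot\delta\in L^2$. Therefore $\delta(t)\to0$.
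\end{proof}

\begin{rem}
The same proof applies to the non-Zeno solutions of other rules. For example, consider single integrators on a graph in which every vertex has weighted degree $\varrho$. The rule of Nowzari and Cort\'es \cite{NC} enforces $e_i^2\le\frac{\sigma}{4\varrho}\sum_j|w_{ij}|(\hat z_i-\hat z_j)^2$, with $\sigma<1$. It implies $\|e\|^2\le\frac\sigma{2\varrho}\hat\delta^TL\hat\delta$. Since $\lambda_N\le2\varrho$, its non-Zeno solutions reach consensus for every $\sigma<4/3$.
\end{rem}

Next we show that $4/3$ is optimal. We use the following condition.
\begin{itemize}
\item[(S)] Either $h=0$, or $L$ has an eigenvector for $\lambda_N$ with all entries in $\{0,1,-1\}$.
\end{itemize}
The second alternative holds for complete graphs, even cycles and hypercubes whose edges have equal $|w_{ij}|$.

\begin{thm}\label{T-failure}
Assume (S), and let the sampling times be given by \eqref{E-trigger} with $\beta_i=\beta$ for all $i$.
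\begin{enumerate}
\item In the lossless case, if $\beta\lambda_N^2\ge4/3$, then bipartite consensus fails from some initial state.
\item Let $C$ be any weight, for instance $C=I_n$ or $C=K_0$. If $\beta\lambda_N^2>4/3$, then for every sufficiently large $g$ there is an initial state for which $\delta$ is unbounded.
\end{enumerate}
\end{thm}
\begin{proof}
The matrix $BK_0$ is nonzero, self-adjoint and positive semidefinite for the inner product defined by $P$. Let $\eta>0$ be its largest eigenvalue, and put
\[
G=BK_0/\eta,\qquad A_g=A/(g\eta\lambda_N),\qquad b=\beta\lambda_N^2 .
\]
Let $v$ be an eigenvector of $L$ for $\lambda_N$, with entries in $\{0,1,-1\}$ if $h\ne0$.

Suppose that at some time $t_k$ we have $z=\hat z=v\otimes\xi$ with $\xi\neq0$, and that all agents with $v_i\ne0$ have just sampled. Note that $\delta=z$. Put $s=g\eta\lambda_N(t-t_k)$. Until the next event,
\[
\hat z=v\otimes e^{sA_g}\xi,\qquad q=\lambda_N\hat z,\qquad e=v\otimes E(s)\xi,\qquad E(s)=\int_0^se^{(s-r)A_g}Ge^{rA_g}\,dr .
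\]
Agents with $v_i=0$ have $e_i=0$ and do not sample. For the other agents, the triggering function is a positive multiple of $v_i^2\phi(s,\xi)-\psi(s)$, where
\[
\phi(s,\xi)=\int_0^s\big(\|CE(r)\xi\|^2-b\|Ce^{rA_g}\xi\|^2\big)\,dr .
\]
Here $\psi$ does not depend on $i$, and $0\le\psi\le g\eta\lambda_N\beta\int_0^\infty h$. By (S), these agents next sample at one and the same value of $s$. We are then in the same situation as before, with $\xi$ replaced by
\begin{equation}\label{E-map}
\xi_+=\big(e^{sA_g}-E(s)\big)\xi .
\end{equation}
If $A_g=0$ and $G\xi=\xi$, then $C\xi\ne0$ because $K_0\xi\neq0$, and
\begin{equation}\label{E-cubic}
\phi(s,\xi)=\|C\xi\|^2\Big(\frac{s^3}3-bs\Big),\qquad \xi_+=(1-s)\xi .
\end{equation}

In the lossless case we may take $A=0$. Start with $G\xi=\xi$. By \eqref{E-cubic}, each event occurs at a finite $s\ge\sqrt{3b}\ge2$. Thus $\|\xi_+\|\ge\|\xi\|$ at every step, which proves the first claim.

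For the second claim, write $\xi=\xi'+\xi''$, where $G\xi'=\xi'$ and $\xi''$ lies in the sum of the other eigenspaces of $G$. Let $|\cdot|$ be the norm defined by $P$, and choose $2<s_1<\sqrt{3b}<s_2$. The function $\phi(s,\xi)/s$ extends continuously to $s=0$ and is continuous in $(s,\xi,A_g)$. By \eqref{E-cubic}, homogeneity and compactness, there are $\epsilon,\epsilon_1>0$ such that, for all large $g$ and all $\xi$ in the cone $|\xi''|\le\epsilon|\xi'|$,
\[
\phi(s,\xi)\le0\ \text{ for }0\le s\le s_1,\qquad \phi(s_2,\xi)\ge\epsilon_1|\xi'|^2 .
\]
If in addition $|\xi'|$ exceeds a number $\Lambda_g$ that accounts for $\psi$, the next event occurs at some $s\in[s_1,s_2]$.

There is $\gamma>0$ such that $s-1\ge\gamma+\max\{1,|1-s\mu|\}$ for all $s\in[s_1,s_2]$ and all eigenvalues $\mu\in[0,1)$ of $G$. (If there is no such eigenvalue, take $\gamma=s_1-2$.) By \eqref{E-map} we have $\xi_+=(I_n-sG+O(1/g))\xi$. Hence
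\[
|\xi_+'|\ge\big(s-1-O(1/g)\big)|\xi'|,\qquad |\xi_+''|\le\big((s-1-\gamma)\epsilon+O(1/g)\big)|\xi'| .
\]
For large $g$, the vector $\xi_+$ lies in the cone and $|\xi'_+|\ge(1+\gamma/2)|\xi'|$. Starting with $\xi''=0$ and $|\xi'|>\Lambda_g$, we obtain an unbounded solution.
\end{proof}

We turn to the MIET. In the lossless case, the synchronous solutions above have inter-event times of at least $\sqrt{3\beta}/\|BK\|$. This exceeds the bound of Lemma \ref{L-miet}, since $\sqrt3>\pi/2$. Nevertheless, the lemma cannot be improved. We stagger the broadcasts of many neighbors so that the input of one agent traces the extremal function of \eqref{E-wirt}.

\begin{thm}\label{T-tree}
Consider the lossless case, and let $h$ be positive and nonincreasing. Let $\beta,\lambda>0$ and $\tau>\pi\sqrt\beta/(2\|BK\|)$. Then there are a tree with equal edge weights and $\lambda_N=\lambda$, and an initial state, for which \eqref{E-trigger} with $\beta_i=\beta$ has an inter-event time at most $\tau$.
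\end{thm}
\begin{proof}
We remove $A$, take all states along a top eigenvector of $H$, and rescale time. So we may assume $n=1$, $A=0$, $BK=1$ and $\tau>\pi\sqrt\beta/2$.

Take a star with hub $0$ and leaves $1,\dots,m$, take a mirror copy of it, and join the two hubs. Give all edges the weight $w$ for which $\lambda_N=\lambda$. The largest weighted degree is $\varrho=(m+1)w$. It satisfies $\lambda/2\le\varrho\le\lambda$, so $w\to0$ as $m\to\infty$. We use states in which mirror vertices have opposite values. The dynamics preserve this symmetry, and
\begin{equation}\label{E-star}
q_0=w(m+2)\hat z_0-w\sum_{j=1}^m\hat z_j,\qquad q_j=w(\hat z_j-\hat z_0)\quad(1\le j\le m).
\end{equation}
The matrix $L$ is invertible on these states, so we may prescribe $q_j(0)=\epsilon_j$ for $0\le j\le m$.

Define $0=s_0<s_1<\dots<s_m<\tau$ by $\cos\frac{\pi s_j}{2\tau}=1-\frac j{m+1}$. For $T>\sqrt{3\beta}$, choose $\epsilon_j>0$ so that
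\[
F_j(t)=\epsilon_j^2\Big(\frac{t^3}3-\beta t\Big)-\beta\int_0^th
\]
vanishes at $t=T+s_j$. Until the first event we have $e_j=\epsilon_jt$ and $f^0_j=F_j$. Since $h$ is nonincreasing, $F_j(t)/t$ is strictly increasing. So the first event occurs at time $T$, and only the two hubs sample then.

Put $\Delta=\epsilon_0T$, and let $T\to\infty$ with $m$ fixed. Then $\epsilon_j^2T^3\to3\beta\int_0^\infty h>0$. Also $Th(T)\to0$, because $h$ is monotone and integrable. Consequently,
\[
\frac{e_j(T^-)}\Delta\to1,\qquad\frac{q_j(T^-)}\Delta\to0,\qquad\frac{h(T)}{\Delta^2}\to0,\qquad
\frac{F_j(T)}{\Delta^2}=-\frac1{\Delta^2}\int_T^{T+s_j}F_j'\to-s_j .
\]
Fix $T$ so that all these quantities are within $w$ of their limits. Divide the states by $\Delta$ and $h$ by $\Delta^2$, and use the time $s=t-T$. At $s=0$ the estimate $\hat z_0$ jumps by $-1$.

Suppose that the hub does not sample in $(0,\tau]$. In what follows $s\in[0,\tau]$, $m$ is large, and the constants in $O(\cdot)$ depend only on $\beta,\lambda,\tau$. For a leaf $j$, put $\zeta_j(s)=\hat z_j(s)-\hat z_j(0^-)$. This is zero until the leaf samples. Afterwards it equals $-e_j(0^-)-\int_0^{s'}q_j$, where $s'$ is the latest sampling time of the leaf. By \eqref{E-star} we have $q_j=q_j(0^-)+w(1+\zeta_j)$, so
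\[
\sup|q_j|\le w+w\big(2+w+\tau\sup|q_j|\big).
\]
Thus $q_j=O(w)$, and $\zeta_j=-1+O(w)$ once the leaf has sampled. Before that moment, $e_j=1+O(w)$ and $f^0_j=s-s_j+O(w)$.

It follows that leaf $j$ has sampled by time $s$ if $s>s_j+O(w)$, and has not if $s<s_j-O(w)$. Consecutive $s_j$ differ by at least $2\tau/(\pi(m+1))$. Hence the number of leaves of hub $0$ that have sampled in $[0,s]$ is $(m+1)(1-\cos\frac{\pi s}{2\tau})+O(1)$. By \eqref{E-star},
\[
q_0(s)=q_0(0^-)-w(m+2)-w\sum_{j=1}^m\zeta_j(s)=-\varrho\cos\frac{\pi s}{2\tau}+O(w).
\]
Integrating gives $e_0(s)=-\frac{2\tau\varrho}\pi\sin\frac{\pi s}{2\tau}+O(w)$. At $s=\tau$ the triggering function of the hub is therefore
\[
f^1_0=\frac{\varrho^2\tau}2\Big(\frac{4\tau^2}{\pi^2}-\beta\Big)+O(w).
\]
This is positive for large $m$, which contradicts \eqref{E-trigger}.
\end{proof}

\begin{cor}\label{C-best}
Consider the lossless case with a common threshold $\beta$ and a positive nonincreasing $h$. Let the graph range over all connected, undirected, structurally balanced graphs with $\lambda_N=\lambda$. Then bipartite consensus holds for all these graphs and all initial states if and only if $\beta<4/(3\lambda^2)$. The infimum of the inter-event times over these graphs and initial states is exactly $\pi\sqrt\beta/(2\|BK\|)$. Hence the supremum of the MIETs that can be guaranteed together with consensus is
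\[
\frac{\pi}{\sqrt3\,\lambda\|BK\|}.
\]
In comparison, synchronous periodic sampling gives consensus from all initial states if and only if its period is less than $2/(\lambda\|BK\|)$.
\end{cor}
\begin{proof}
The first claim follows from Theorem \ref{T-consensus}, and from Theorem \ref{T-failure} applied to two agents. The second follows from Lemma \ref{L-miet} and Theorem \ref{T-tree}. With period $\theta$, and after removing $A$, each step multiplies the disagreement modes by $1-\theta\lambda_i\eta$. Here $i\ge2$ and $\eta$ ranges over the eigenvalues of $BK$. This gives the last claim.
\end{proof}

\section{Examples}
The examples in this section are computed in closed form.

\textit{Single integrators.} Let $A=0$ and $B=C=K=\lambda_N=1$. Table \ref{tb} lists the suprema of the available guarantees. The first row uses \eqref{E-old} in the most favorable case $\lambda_2=\lambda_N$. Its MIET comes from the bound $a^{-1}\ln(1+a\beta)$, $a=2\|A\|+\|BK\|^2$, given by the proof of \cite[Theorem III.5]{CTC}.

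\begin{table}[htp]
\caption{Guarantees for single integrators with $K=\lambda_N=1$}
\label{tb}
\centering
\begin{tabular}{l|cc}
 & threshold $\beta$ & MIET\\ \hline
Conditions of \cite{CTC} & $1/10$ & $\ln1.1\approx0.095$\\
Small gain \eqref{E-smallgain} with Lemma \ref{L-miet} & $1$ & $\pi/2\approx1.571$\\
Exact limit (Corollary \ref{C-best}) & $4/3$ & $\pi/\sqrt3\approx1.814$\\
Synchronous periodic sampling & -- & $2$\\ \hline
\end{tabular}
\end{table}

\textit{The resets are needed to pass $1$.} In the same setting, let $v$ be a unit eigenvector of $L$ for $\lambda_N$. The signals $\delta=v\cos\omega t$ and $\hat\delta=\omega v\sin\omega t$ satisfy $\dot\delta=-L\hat\delta$, although they do not come from sampling. The time averages of $\|e\|^2$ and $\|q\|^2$ are $(1+\omega^2)/2$ and $\omega^2/2$. Let $\beta>1$ and $h\neq0$. For large $\omega$, a small multiple of these signals satisfies \eqref{E-summed} for all $t$, and it does not converge. So the equation for $\delta$ and the inequality \eqref{E-summed} alone cannot give any constant above $1$.

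\textit{The gain restriction is needed for general agents.} Take two scalar agents with $A=a$, $B=C=P=g=1$, $\lambda_2=\lambda_N=1$ and $h=0$. Condition \eqref{E-riccati} reads $a<1/2$. As in the proof of Theorem \ref{T-failure}, the agents sample together. Their period is the positive root $s$ of $\int_0^s(r^2-\beta)e^{2ar}dr=0$, and each step multiplies $\delta$ by $(1-s)e^{as}$. For $a=1/2$,
\[
(1-s)^2e^s-1=\int_0^s(r^2-1)e^r\,dr=(\beta-1)(e^s-1).
\]
By continuity, every $\beta>1$ leads to divergence for some $a<1/2$. On the other hand, \eqref{E-smallgain} and the proof of Theorem \ref{T-consensus} show that $\beta_{\max}\lambda_N^2<1$ always suffices when $C=K_0$. For this weight, $1$ is therefore the best constant that is valid for all agent models, gains and offsets at once. In particular, the term $c_1/g$ in \eqref{E-cond} cannot be removed in general.

\section{Conclusion}
For lossless agents, the integral-type trigger of \cite{CTC} gives bipartite consensus on every connected, undirected, structurally balanced graph when $\beta\lambda_N^2<4/3$, and this constant is optimal. With a matched weight, the same constant is optimal for all stabilizable agents in the high-gain limit. For lossless agents with a common threshold and a positive nonincreasing offset, the worst-case MIET is exactly $\pi\sqrt\beta/(2\|BK\|)$. We have not determined the exact threshold for a general agent model at a fixed gain. It also remains open whether a positive offset can raise the threshold on an individual graph that does not satisfy (S).

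\end{document}
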